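# A short convergence proof for the inexact nonmonotone proximal method, under a sharp condition on its curvature tolerance

Claude

*Autonomous unpublished manuscript*

**Abstract**

A short, self-contained proof is given of the global convergence theorem of Santos and Silva for their inexact nonmonotone proximal point algorithm. The objective is bounded below, its gradient is uniformly continuous on the initial level set, and the model Hessians are bounded. The contributions are: (i) a proof by two lemmas, one on the inner solver and one on the line search; (ii) an explicit form of a hypothesis that the original proof uses tacitly, which always holds if the curvature tolerance $\epsilon$ of the inner solver and the largest proximal parameter satisfy $\epsilon t_{\max}\le1$; (iii) examples showing that, without this hypothesis, the statement is false for every pair with $\epsilon t_{\max}>1$.

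**Keywords:** Proximal point algorithms; truncated conjugate gradients; nonmonotone line search; global convergence.

**AMS Classification:** 49M37; 65K05; 90C30.

## 1 Introduction

The Algorithm INPPA of Santos and Silva [7] is a proximal point method for smooth nonconvex minimization. It applies Steihaug's truncated conjugate gradient method [9] to a regularized quadratic model, and accepts steps by the averaged rule of Zhang and Hager [11]. The main result of [7], Theorem 4.3, states that the gradient norms have lower limit zero, and that they tend to zero if the averaging weights stay away from one.

We know of no proof of that theorem other than the original one. It goes through seven auxiliary results and two quoted theorems on conjugate gradients. It arrives at an estimate $f_{k+1}\le C_k-\tau\|g_k\|^2$, where $\tau$ is given by four cases. This $\tau$ also involves the backtracking factor of the current iteration, for which no bound uniform in $k$ is derived.

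In this work no quadratic estimate is sought. It suffices to show that the model decrease stays away from zero while the gradient does. Two observations give this. First, a step that does not overshoot the minimizer of the model along its own ray gains at least half of the linear decrease. One identity verifies this for all exits of the inner solver when $\epsilon t_k\le1$. Second, a rejected backtracking step cannot be short. The gradient-related bounds on the direction, the analysis of the effective proximal parameter and the forcing condition are then unnecessary.

One correction to the statement is unavoidable. Lemma 3.7 of [7] quotes from [9] that the inner solver never increases the regularized model. Steihaug's result concerns curvature tolerance $\epsilon=0$, whereas [7] takes $\epsilon>0$. For large $\epsilon$ both that lemma and the theorem fail. We therefore make one hypothesis explicit (Assumption A4). It holds in every run for which Lemma 3.7 of [7] is valid, and in every run with $\epsilon t_{\max}\le1$. The latter is exactly the range of pairs $(\epsilon,t_{\max})$ for which the printed theorem is true.

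Several ingredients are known. The conjugate gradient relations are due to Hestenes and Stiefel [5], and their use for comparing step lengths to Steihaug [9]. The model estimate along the backtracking steps comes from [7], following Shi and Guo [8]. Bounding Armijo steps through a modulus of continuity is classical (cf. [6]), and the final summation is that of Zhang and Hager [11]. For other methods, the averaged rule has been analyzed without a global Lipschitz constant by De Marchi [2] and Yagishita [10]. A curvature tolerance smaller than the regularization also appears in the trust-region method of Curtis, Robinson, Royer and Wright [1].

Sect. 2 fixes the notation. Sect. 3 recalls the algorithm and contains the two lemmas. The theorem is proved in Sect. 4, the counterexamples are in Sect. 5, and Sect. 6 concludes. The Appendix states the inner solver and proves the elementary relations we use.

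## 2 Preliminaries

Let $f:\mathbb R^n\to\mathbb R$ be continuously differentiable, and let $\|\cdot\|$ be the Euclidean norm. At an iterate $x_k$ write $f_k=f(x_k)$ and $g_k=\nabla f(x_k)$. A symmetric matrix $B_k$ and a proximal parameter $t_k>0$ define the model and its regularization,

$$m_k(s)=g_k^\top s+\tfrac12 s^\top B_ks,\qquad \widetilde m_k(s)=m_k(s)+\frac{\|s\|^2}{2t_k}.$$

Given a reference value $C_k$ and a constant $\gamma_1\in(0,1)$, a step $p$ is *acceptable* if

$$f(x_k+p)\le C_k+\gamma_1m_k(p).\tag{1}$$

## 3 The algorithm

The convergence theorem concerns infinite runs with $g_k\ne0$, so we omit the outer stopping test.

**Algorithm INPPA** ([7])

**Initialization.** Choose $\gamma_0,\gamma_1,\beta,\theta\in(0,1)$, $\gamma_2>1$, $0<t_{\min}<t_{\max}$, $0\le\xi_{\min}\le\xi_{\max}\le1$, a point $x_0$ and $t_0\in[t_{\min},t_{\max}]$. Set $Q_0=1$ and $C_0=f_0$. For $k=0,1,\dots$:

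1. Compute an approximate minimizer $s_k$ of $\widetilde m_k$ with $\|s_k\|\le t_k\|g_k\|$.

2. If $g_k^\top s_k>-\theta\|g_k\|\|s_k\|$, the iteration is *unsuccessful*. Keep $x_k$, $Q_k$ and $C_k$, and set $t_{k+1}=\gamma_0\|s_k\|/\|g_k\|$. Otherwise it is *successful*, and proceeds as follows.

   2.1. If $s_k$ is acceptable, set $p_k=s_k$.

   2.2. If it is not, let $\nu_k$ be the least nonnegative integer for which the denominator of
   $$\sigma_k=\frac{-g_k^\top s_k}{s_k^\top B_ks_k+\nu_k\|s_k\|^2}$$
   is positive. Let $p_k$ be the first acceptable step among $\sigma_ks_k,\ \beta\sigma_ks_k,\ \beta^2\sigma_ks_k,\dots$

   2.3. Set $x_{k+1}=x_k+p_k$ and $t_{k+1}=\min\{t_{\max},\max\{t_{\min},\gamma_2\|p_k\|/\|g_k\|\}\}$. Choose $\xi_k\in[\xi_{\min},\xi_{\max}]$ and set
   $$Q_{k+1}=\xi_kQ_k+1,\qquad C_{k+1}=\frac{\xi_kQ_kC_k+f_{k+1}}{Q_{k+1}}.\tag{2}$$

We denote by $\mathcal I$ the set of successful iterations, and make the following assumptions.

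**Assumption A1.** The function $f$ is bounded below, and $\nabla f$ is uniformly continuous on $L=\{x:f(x)\le f_0\}$.

**Assumption A2.** There is $M>0$ with $\|B_k\|\le M$ for all $k$.

**Assumption A3.** The direction $s_k$ is the output of the Algorithm CG-Steihaug (see the Appendix) with $g=g_k$, $A=B_k+t_k^{-1}I$, $\Delta=t_k\|g_k\|$, a residual tolerance $\eta=\eta_k\ge0$ and a fixed curvature tolerance $\epsilon\ge0$.

**Assumption A4.** For each $k$, either $\epsilon t_k\le1$ or $\widetilde m_k(s_k)\le0$.

**Remark 3.1.** *Assumptions A1–A3 follow from those of [7], where in addition $f\in C^2$, $\eta_k\to0$, and uniform continuity holds on an open convex set containing $L$. The first alternative of A4 is automatic if $\epsilon t_{\max}\le1$, and in particular for Steihaug's test $\epsilon=0$. The second is asserted for every $k$ by [7, Lemma 3.7] and is used in the original proof.*

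### 3.1 The steps are well defined and decrease the model

The first lemma contains all that we need from the inner solver.

**Lemma 3.2.** *Under Assumptions A2 and A3, if $g_k\neq0$ then*

$$\|g_k\|\le(M+t_k^{-1})\|s_k\|,\tag{3}$$

$$g_k^\top s_k+s_k^\top B_ks_k\le(\epsilon-t_k^{-1})\|s_k\|^2.\tag{4}$$

*Proof.* We use the notation and the relations (10) of the Appendix. If $i$ is the last inner index, then

$$s_k=z_i+\tau d_i=\alpha_0d_0+\dots+\alpha_{i-1}d_{i-1}+\tau d_i,\qquad\tau>0.$$

These summands have positive inner products with one another, so $s_k$ is at least as long as each of them. Either $\|s_k\|=t_k\|g_k\|$, or the residual test ended the run. In the latter case the first summand is $-\alpha_0g_k$, with $\alpha_0=\|g_k\|^2/g_k^\top Ag_k\ge1/(M+t_k^{-1})$. Both cases give (3).

Next, $g_k+As_k=-r_i+\tau Ad_i$, and $z_i$ is orthogonal to $r_i$ and to $Ad_i$. Hence

$$s_k^\top(g_k+As_k)=\tau^2d_i^\top Ad_i-\tau\|r_i\|^2.$$

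If the curvature test ended the run, the right side is at most $\epsilon\|\tau d_i\|^2\le\epsilon\|s_k\|^2$. Otherwise $\tau\le\alpha_i$, and the right side is at most $0$. This proves (4). □

The second lemma shows both that the line search ends and that it makes uniform progress.

**Lemma 3.3.** *Let Assumptions A1–A4 hold, with $t_{\min}\le t_k\le t_{\max}$. For each $\delta>0$ there is $\omega>0$, independent of $k$, with the following property. If $k\in\mathcal I$, $\|g_k\|\ge\delta$ and $f_k\le C_k\le f_0$, then $p_k$ exists and $m_k(p_k)\le-\omega$.*

*Proof.* Put $u=s_k/\|s_k\|$, $a=-g_k^\top u\ge\theta\delta$ and $b=u^\top B_ku$. Since $m_k(\lambda u)=-a\lambda+\frac12b\lambda^2$,

$$m_k(\lambda u)\le-\tfrac12\theta\delta\lambda\qquad\text{whenever }\lambda>0\text{ and }b\lambda\le a.\tag{5}$$

*The full step.* By (3), $\|s_k\|\ge\ell:=\delta/(M+t_{\min}^{-1})$. If $\epsilon t_k\le1$, then (4) gives $b\|s_k\|\le a$, so $m_k(s_k)\le-\theta\delta\ell/2$ by (5). Otherwise A4 gives $m_k(s_k)\le-\ell^2/(2t_{\max})$.

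*Backtracking.* The first trial length is $\lambda_0=a/(b+\nu_k)$. The minimality of $\nu_k$ gives $0<b+\nu_k\le M+1$. So $\lambda_0\ge\theta\delta/(M+1)$, and (5) applies on all of $(0,\lambda_0]$. By A1 there is $\rho>0$, independent of $k$, such that

$$\|\nabla f(y)-\nabla f(x)\|+M\|y-x\|<(1-\gamma_1)\theta\delta\qquad\text{for }x,y\in L,\ \|y-x\|\le\rho.\tag{6}$$

Suppose that a trial length $\bar\lambda\le\lambda_0$ is rejected, and let

$$h(\lambda)=f(x_k+\lambda u)-f_k-\gamma_1m_k(\lambda u).$$

Then $h(0)=0$, $h'(0)=-(1-\gamma_1)a<0$ and $h(\bar\lambda)>C_k-f_k\ge0$. Thus $h$ has a negative minimum on $[0,\bar\lambda]$, attained at an interior point $\lambda_*$. Put $y=x_k+\lambda_*u$. From $h(\lambda_*)<0$ and (5) we get $f(y)<f_k$, so $x_k,y\in L$. From $h'(\lambda_*)=0$ we get

$$(1-\gamma_1)a=(\nabla f(y)-g_k)^\top u-\gamma_1b\lambda_*\le\|\nabla f(y)-g_k\|+M\|y-x_k\|.$$

By (6), this forces $\bar\lambda>\lambda_*>\rho$.

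Backtracking therefore ends, with $\|p_k\|\ge\ell':=\min\{\theta\delta/(M+1),\beta\rho\}$, and (5) gives $m_k(p_k)\le-\theta\delta\ell'/2$. Take $\omega$ to be the least of the three decreases obtained. □

## 4 Global convergence

The following is Theorem 4.3 of [7], with its tacit hypothesis stated as A4.

**Theorem 4.1.** *Let Assumptions A1–A3 hold, together with A4 (which is automatic if $\epsilon t_{\max}\le1$). Suppose that $t_{\min}\le t_k\le t_{\max}$ and $g_k\ne0$ for all $k$. Then the Algorithm INPPA is well defined and*

$$\liminf_{k\to\infty}\|\nabla f(x_k)\|=0.$$

*If $\xi_{\max}<1$, then $\lim_{k\to\infty}\nabla f(x_k)=0$.*

*Proof.* For $k\in\mathcal I$, (2) reads

$$C_k-C_{k+1}=\frac{C_k-f_{k+1}}{Q_{k+1}},\qquad Q_{k+1}\ge1.\tag{7}$$

If $f_k\le C_k\le f_0$, then Lemma 3.3 with $\delta=\|g_k\|$ provides $p_k$, and $f_{k+1}<C_k$ by (1). Hence $f_{k+1}\le C_{k+1}\le C_k$. Unsuccessful iterations change neither $f_k$ nor $C_k$. By induction, every iteration is well defined and $\inf f\le f_k\le C_k\le f_0$, with $\{C_k\}$ nonincreasing.

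An unsuccessful iteration has $t_{k+1}\le\gamma_0t_k$. As $t_k\ge t_{\min}$, the set $\mathcal I$ is infinite.

Fix $\delta>0$ and let $\mathcal I_\delta=\{k\in\mathcal I:\|g_k\|\ge\delta\}$. On $\mathcal I_\delta$ we have $C_k-f_{k+1}\ge\gamma_1\omega$, by (1) and Lemma 3.3. Summing (7) gives

$$\sum_{k\in\mathcal I_\delta}\frac1{Q_{k+1}}\le\frac{f_0-\inf f}{\gamma_1\omega}<\infty.\tag{8}$$

At the $j$th successful iteration $Q_{k+1}\le j+1$, so the corresponding sum over all of $\mathcal I$ diverges. Hence $\|g_k\|<\delta$ infinitely often, which proves the first claim.

If $\xi_{\max}<1$, then $Q_k\le1/(1-\xi_{\max})$ by induction, and (8) shows that $\mathcal I_\delta$ is finite. An unsuccessful iteration has the same gradient as the next successful one. So $\|g_k\|<\delta$ for all large $k$. □

**Remark 4.2.** *The bounds on $t_k$ need not be assumed. The algorithm enforces $t_k\le t_{\max}$, and the proofs use $t_{\min}$ only as some positive lower bound for $\{t_k\}$. Such a bound always exists. At an unsuccessful iteration, (4) and (3) give*

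$$(t_k^{-1}-M-\epsilon)\|s_k\|^2\le-g_k^\top s_k<\theta\|g_k\|\|s_k\|\le\theta(M+t_k^{-1})\|s_k\|^2.$$

*Thus $t_k^{-1}<V:=((1+\theta)M+\epsilon)/(1-\theta)$, and (3) yields $t_{k+1}\ge\gamma_0/(M+V)$. After a successful iteration, $t_{k+1}\ge t_{\min}$.*

## 5 Counterexamples

This section is not needed for Theorem 4.1. It shows that A4 cannot be deleted. Both examples start from $x_0\neq0$ and $t_0=t_{\max}=:t$, and every iteration accepts a full step of length $t\|g_k\|$. Since $\gamma_2>1$, it follows that $t_k=t$ throughout.

### 5.1 A cycle with exact Hessians

Let $\epsilon t\ge3$, $n=1$, $f(x)=x^2/t$ and $B_k=f''=2/t$. Then $A=3/t\le\epsilon$, so the curvature test stops the inner solver at once, with $s_k=-tg_k=-2x_k$. The angle test is passed, $m_k(s_k)=0$, and $f(x_k+s_k)=f_k=C_k$. The step is accepted, and $x_k=(-1)^kx_0$.

All hypotheses of [7, Theorem 4.3] hold, yet $|g_k|$ is a positive constant. Moreover $\widetilde m_k(s_k)>0$, contrary to [7, Lemma 3.7].

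### 5.2 The threshold is exact

**Proposition 5.1.** *Let $\epsilon t_{\max}>1$. There are a strictly convex quadratic $f$ on $\mathbb R^2$, bounded matrices $B_k$, a number $\theta\in(0,1)$ and positive tolerances $\eta_k\to0$ for which A1–A3 hold, $t_k=t_{\max}$, and $\|g_k\|$ is a positive constant.*

*Proof.* Put $\kappa=\epsilon t>1$. For $0<w<1/\kappa$ let

$$c=\frac{2w}{1+w^2},\qquad v=\frac{1-w^2}{1+w^2},$$

so that $c^2+v^2=1$ and $c=w(1+v)$. As $w\to0$ we have $c\to0$ and $v\to1$. We may therefore fix $w$ with

$$w+\kappa v^2-1>2c.\tag{9}$$

Take $f(x)=c\|x\|^2/t$, $\theta=c$ and $\eta_k=w/(k+2)$. At iteration $k$, write $G=\|g_k\|$ and use an orthonormal basis whose first vector is $-g_k/G$. In this basis define $B_k$ by

$$A=B_k+\frac1tI=\frac1t\begin{pmatrix}1/w&-1\\-1&\kappa+w\end{pmatrix}.$$

The norm of $B_k$ does not depend on $k$.

The direction $d_0=G(1,0)$ has curvature $1/(tw)>\epsilon$. The inner solver thus computes $z_1=tG(w,0)$ and $r_1=G(0,w)$, and neither the boundary test nor the residual test stops it. Next $d_1=Gw(w,1)$, and $d_1^\top Ad_1=\epsilon G^2w^2\le\epsilon\|d_1\|^2$. The solver now stops and returns

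$$s_k=z_1+tGv\,(w,1)=tG(c,v).$$

Hence $g_k^\top s_k=-ctG^2=-\theta\|g_k\|\|s_k\|$, and the iteration is successful. By (9),

$$m_k(s_k)=\tfrac12tG^2\,(w+\kappa v^2-1-2c)>0,$$

while $f(x_k+s_k)-f_k=g_k^\top s_k+c\|s_k\|^2/t=0$. By induction, every full step is accepted and $f_k=C_k=f_0$. So $\|x_k\|$ and $\|g_k\|$ are constant. □

## 6 Final remarks

The convergence theorem for the Algorithm INPPA rests on one identity for the truncated conjugate gradient step, one minimization in a single variable, and a telescoping sum. The argument uses neither second derivatives nor $\eta_k\to0$, and it needs uniform continuity of the gradient only on the level set.

For fixed $\epsilon$ and $t_{\max}$, Theorem 4.1 and Proposition 5.1 show that the statement printed in [7] is true if and only if $\epsilon t_{\max}\le1$. For larger tolerances it remains true for every run satisfying A4. An implementation secures A4 simply by choosing $\epsilon\le1/t_{\max}$.

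## 7 Appendix

The inner solver of [7] is Steihaug's method [9] with the curvature tolerance of Dembo and Steihaug [3].

**Algorithm CG-Steihaug**

The data are $g\ne0$, a symmetric matrix $A$, $\Delta>0$ and $\epsilon,\eta\ge0$. Set $z_0=0$ and $r_0=d_0=-g$. For $j=0,1,\dots$:

1. *Curvature test.* If $d_j^\top Ad_j\le\epsilon\|d_j\|^2$, return $z_j+\tau d_j$, where $\tau>0$ and $\|z_j+\tau d_j\|=\Delta$.
2. *Boundary test.* Set $\alpha_j=\|r_j\|^2/d_j^\top Ad_j$ and $z_{j+1}=z_j+\alpha_jd_j$. If $\|z_{j+1}\|\ge\Delta$, return $z_j+\tau d_j$, where $\tau\in(0,\alpha_j]$ and $\|z_j+\tau d_j\|=\Delta$.
3. *Residual test.* Set $r_{j+1}=r_j-\alpha_jAd_j$. If $\|r_{j+1}\|\le\eta\|g\|$, return $z_{j+1}$.
4. Set $\mu_j=\|r_{j+1}\|^2/\|r_j\|^2$ and $d_{j+1}=r_{j+1}+\mu_jd_j$.

In [7], $\|d_j\|^2$ is computed by the recurrence $\|d_{j+1}\|^2=\|r_{j+1}\|^2+\mu_j^2\|d_j\|^2$, which is equivalent by (10) below. Clearly $r_j=-(g+Az_j)$. The remaining relations are textbook material [4, 5], and we include their proof.

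**Lemma 7.1.** *At most $n$ directions are generated. For each of them, and all $l<j$,*

$$r_j^\top d_j=\|r_j\|^2>0,\qquad r_j^\top d_l=0,\qquad d_j^\top Ad_l=0,\qquad d_j^\top d_l>0.\tag{10}$$

*Proof.* The case $j=0$ is clear. Assume (10) up to $j$, and let $d_{j+1}$ be generated, so that $r_{j+1}\ne0$. The vector $r_{j+1}=r_j-\alpha_jAd_j$ is orthogonal to $d_l$ for $l<j$ by (10), and to $d_j$ by the choice of $\alpha_j$. It is therefore orthogonal to $r_0,\dots,r_j$, which lie in the span of $d_0,\dots,d_j$.

It follows that $r_{j+1}^\top d_{j+1}=\|r_{j+1}\|^2$, and that $d_{j+1}^\top d_l=\mu_jd_j^\top d_l>0$ for $l\le j$. Moreover,

$$d_{j+1}^\top Ad_l=\frac{r_{j+1}^\top(r_l-r_{l+1})}{\alpha_l}+\mu_jd_j^\top Ad_l.$$

Both terms vanish for $l<j$, and they cancel for $l=j$. Finally, at most $n$ nonzero residuals can be mutually orthogonal. □
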